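# The exact penalty exponent of twice-universal denoising by loss estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider choosing the window size $k\le k_n$ of the DUDE algorithm by minimizing an unbiased estimate of its loss. For a deinterleaved DUDE, binary data and Hamming loss, Ordentlich, Viswanathan and Weinberger bounded the twice-universality penalty of this rule by $O(k_n^{5/4}n^{-1/4})$, where $n$ is the sequence length. We prove the bound $O((k_n+1)n^{-1/3})$ for the same denoiser, for every finite alphabet, invertible channel and loss function. We also answer their question about the original DUDE, for which we obtain $O((k_n+1)^{5/3}n^{-1/3})$. A lower bound for a binary channel shows that the exponent $1/3$ is exact in both cases.**

**We then construct a slightly biased estimator whose error has Gaussian tails, for all clean sequences, all invertible channels and arbitrary context models. For windows of polylogarithmic size, it selects among $N$ models with an excess realized loss of order $\sqrt{(\log N)/n}$, up to powers of $\log n$. This order cannot be improved.**

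## I. Introduction

A denoiser observes the output $z^n$ of a known discrete memoryless channel and tries to recover the unknown individual input $x^n$. The DUDE of [1] groups positions by the $k$ noisy symbols on either side and chooses one rule per group from the symbol counts. Its performance depends on $k$, but different values of $k$ cannot be compared directly, since the loss involves $x^n$. In [2], an unbiased estimate of the loss was introduced and its minimizer was proposed as the choice of $k$. In [3], the estimate was shown to concentrate for any fixed sliding window denoiser.

In [4], Ordentlich, Viswanathan and Weinberger measured the price of not knowing $k$ by a twice-universality penalty. Their TU-DUDE applies the rule of [2] to a deinterleaved variant of the DUDE, the D-DUDE. Theorem 8 of [4] bounds its penalty by $O(k_n^{5/4}n^{-1/4})$ in the binary Hamming case. The approach is developed further in the journal paper [5]. We have not been able to consult the full text of [5], but we know of no published improvement on the exponent $1/4$. In [6], the estimate was combined with randomization to track the better of two arbitrary denoisers on a binary symmetric channel, with vanishing excess expected loss.

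Three problems are left open in [4]. The first is the true penalty of the TU-DUDE, for which a heuristic there suggests that refining the proof cannot go below $n^{-3/10}$. The second is whether the original DUDE can replace the D-DUDE. The third is to find a loss estimator that concentrates for all clean sequences, all channels and all $k=O(\log n)$. The unbiased estimator fails in this respect, and the plug-in estimator is covered only when $kM^{2k}=o(n)$, with $M$ the alphabet size.

We solve the first problem up to logarithmic factors, and the other two as posed. In Section III, we prove a lemma that replaces the conditional independence supplied by deinterleaving. In Section IV, we obtain the exponent $1/3$ for both the D-DUDE and the DUDE. In Section V, we show that neither admits a larger exponent. In Section VI, we construct the new estimator and apply it to large families of context models.

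## II. Notation and preliminaries

Let $\mathcal A$ be an alphabet of size $M$. Let $\mathbf\Pi$ be an invertible channel matrix with columns $\pi_a$, and let $\Lambda\ge0$ be a loss matrix with columns $\lambda_a$. We write $\odot$ for the componentwise product, $\mathbf e_a$ for a unit vector, and $\|\cdot\|_\infty$ for the largest absolute entry. The sequence $z^{i\to a}$ is $z^n$ with $z_i$ replaced by $a$. Logarithms are natural and $n\ge2$. The letters $C$ and $\beta$ denote positive constants that depend only on $\mathbf\Pi$ and $\Lambda$ and may change from line to line.

A *context model of radius $k$* is a sequence $\kappa=(\kappa_1,\dots,\kappa_n)$ of functions with values in a finite set of *labels*, where $\kappa_i$ depends only on the $z_l$ with $0<|l-i|\le k$. For a label $c$, let
$$I_c=\{i:\kappa_i=c\},\qquad N_c=|I_c|,\qquad \mathbf m_c=\sum_{i\in I_c}\mathbf e_{z_i}.$$
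The associated denoiser is $\hat X(z^n)[i]=\Phi(\mathbf m_{\kappa_i},z_i)$, where
$$\Phi(\mathbf m,a)=\arg\min_{y\in\mathcal A}\lambda_y^T\big((\mathbf\Pi^{-T}\mathbf m)\odot\pi_a\big)\tag{1}$$
and ties are broken by a fixed order. Its loss is $L=\frac1n\sum_i\Lambda(x_i,\hat X(z^n)[i])$.

The DUDE has $\kappa_i=(z_{i-k}^{i-1},z_{i+1}^{i+k})$. The D-DUDE appends $i\bmod(k+1)$ to this label. In both, we give each of the first and last $k$ positions a *private* label, used nowhere else.

For a rule $s:\mathcal A\to\mathcal A$, put
$$\ell(z,s)=\sum_x\mathbf\Pi^{-1}(z,x)\sum_a\mathbf\Pi(x,a)\Lambda(x,s(a)),\qquad \eta_s(x,z)=\Lambda(x,s(z))-\ell(z,s).$$
Then $|\eta_s|\le C$ and, for every $x$,
$$\sum_z\mathbf\Pi(x,z)\eta_s(x,z)=0.\tag{2}$$
Let $g_i$ be the rule $a\mapsto\hat X(z^{i\to a})[i]$, which does not depend on $z_i$. The estimator of [2] is $\hat L=\frac1n\sum_i\ell(z_i,g_i)$, so that
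$$n(L-\hat L)=\sum_i\eta_{g_i}(x_i,Z_i).\tag{3}$$
For either the DUDE or the D-DUDE, we write $L_k$ and $\hat L_k$ for the loss and its estimate with parameter $k$. Given $k_n<n/2$, we let $\hat k$ be any minimizer of $\hat L_k$ over $0\le k\le k_n$. With the D-DUDE, this defines the TU-DUDE.

Let $D_k$ be the smallest loss on $(x^n,z^n)$ of a sliding window denoiser $f(z_{i-k}^{i+k})$. Both denoisers satisfy [1], [4]
$$E[L_k-D_k]\le C\sqrt{(k+1)M^{2k}/n}.\tag{4}$$
A denoiser is *twice-universal with penalty* $\epsilon(k,n)$ if, for all $x^n$ and $k\le k_n$, its expected excess loss over $D_k$ is at most the right side of (4) plus $\epsilon(k,n)$.

Besides the inequalities of Hoeffding, McDiarmid and Efron–Stein [10], we use three known results.

*Finner's inequality* [7]. If $f_1,f_2,\dots$ are finitely many nonnegative functions of independent variables, and each variable affects at most $\rho$ of them, then $E\prod f_c\le\prod(Ef_c^\rho)^{1/\rho}$.

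*The Kolmogorov–Rogozin inequality* [9]. Let $\mathcal Q(Y,w)=\sup_t\Pr(t\le Y\le t+w)$. For independent $Y_l$ and $w>0$,
$$\mathcal Q\Big(\sum_l Y_l,w\Big)\le C\Big(\sum_l(1-\mathcal Q(Y_l,w))\Big)^{-1/2}.$$

*The maximal inequality for VC classes* [10, Ch. 13]. Let $\xi_1,\dots,\xi_N$ be independent and centered, with $|\xi_i|\le1$. If a family $\mathcal B$ of subsets of $\{1,\dots,N\}$ has VC dimension at most $d\ge1$, then $E\max_{B\in\mathcal B}|\sum_{i\in B}\xi_i|\le C\sqrt{dN}$.

## III. Overlapping contexts

Fix a context model of radius $k$ and let $q=3(k+1)$. For $1\le j\le q$, let $J_j$ be the set of positions congruent to $j$ modulo $q$. Let $\mathcal G_j$ be the $\sigma$-field generated by the symbols outside $J_j$. We call $I_{c,j}=I_c\cap J_j$ a *cell* and denote its size by $N_{c,j}$.

For $i\in I_{c,j}$, let $\mathbf v_i(a)$ be the contribution to $\mathbf m_c(z^{i\to a})$ of the positions within distance $k$ of $i$, including $i$. The function $\mathbf v_i$ depends only on the $z_l$ with $0<|l-i|\le2k$. Thus the cell and its functions $\mathbf v_i$ are $\mathcal G_j$-measurable.

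Let $G$ be a $\mathcal G_j$-measurable subset of the cell. By *conditioning outside $G$* we mean fixing the symbols outside $J_j$ and then those in $J_j\setminus G$. The symbols in $G$ remain independent, with their original laws. No window of length $2k+1$ contains two positions of $J_j$, so
$$\mathbf m_c=\mathbf m^0+\sum_{i\in G}\mathbf v_i(Z_i),\tag{5}$$
where $\mathbf m^0$ is fixed by the conditioning.

We call a family of functions $F_c(z^n)$, indexed by labels, *local* if each $F_c$ is determined by the set $I_c$ and the symbols within distance $2k$ of it. Dependence on $x^n$ is allowed. A single symbol may be able to affect every $F_c$. After conditioning on $\mathcal G_j$, however, it affects only $O(q)$ of them, and we have a family of the kind studied in [8].

*Lemma 1:* Let $(F_c)$ be local and $F=\sum_cF_c$.

(a) $\operatorname{Var}F\le Cq^2\sum_c\operatorname{Var}F_c$.

(b) If $|F_c|\le\zeta\sqrt{N_c}$ for all $c$ and $z^n$, then $Ee^{\theta(F-EF)}\le e^{Cq^2\zeta^2n\theta^2}$ for all real $\theta$.

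*Proof:* Condition on $\mathcal G_j$ and take $l\in J_j$. Since $q>3k$, the labels at positions within distance $2k$ of $l$ depend on no symbol of $J_j$ other than $z_l$. As $z_l$ varies, at most $\rho=M(4k+1)$ labels appear at these positions. For any other label $c$, changing $z_l$ alters neither $I_c$ nor a symbol within distance $2k$ of it. Hence $z_l$ affects at most $\rho$ of the $F_c$.

For (a), expand each $F_c$ in its orthogonal Hoeffding decomposition in the symbols of $J_j$. For each nonempty set of coordinates, at most $\rho$ of the corresponding components are nonzero. By Cauchy–Schwarz,
$$\operatorname{Var}(F|\mathcal G_j)\le\rho\sum_c\operatorname{Var}(F_c|\mathcal G_j).$$
The Efron–Stein inequality for the $q$ independent blocks $J_j$ now gives $\operatorname{Var}F\le q\rho\sum_c\operatorname{Var}F_c$.

For (b), let $N_c^*$ be the number of positions whose label can equal $c$, given $\mathcal G_j$. Each position has at most $M$ possible labels, so $\sum_cN_c^*\le Mn$. Put $F^{(j)}=F-E(F|\mathcal G_j)$. Finner's inequality and Hoeffding's lemma yield
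$$E\big(e^{\theta F^{(j)}}\big|\mathcal G_j\big)\le\prod_c e^{\rho\theta^2\zeta^2N_c^*/2}\le e^{\rho M\zeta^2n\theta^2/2}.\tag{6}$$
Let $\mathcal F_j$ be generated by the symbols in $J_1,\dots,J_j$. By independence,
$$E(F|\mathcal F_j)-E(F|\mathcal F_{j-1})=E(F^{(j)}|\mathcal F_j).$$
Since $\mathcal F_{j-1}\subseteq\mathcal G_j$, Jensen's inequality shows that this martingale difference obeys the bound (6) conditionally on $\mathcal F_{j-1}$. Multiplying over $j$ proves (b). ∎

## IV. Twice-universality of the D-DUDE and the DUDE

We first bound the estimation error within a cell. For the binary zero-th order DUDE, the orders $N^{1/2}$ and $N^{3/2}$ below are stated in [4], which also suggests using the first to refine the second. We need a version in which the summands and thresholds vary with the position, as they do in (5). Influences are also used to control the variance of the loss estimate in [6].

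*Lemma 2:* Let $Z_1,\dots,Z_N$ be independent channel outputs, and let $\xi_i=\xi_i(Z_i)$ be centered with $|\xi_i|\le1$. For $1\le h\le d\le M^2$, let $S_h=\sum_lu_{h,l}(Z_l)$, where the $u_{h,l}$ are arbitrary real functions. Let each $H_{h,i}$ be a half-line of the form $(t,\infty)$ or $[t,\infty)$. Put
$$f_i=\prod_{h=1}^d1\{S_h-u_{h,i}(Z_i)\in H_{h,i}\},\qquad\Delta=\sum_i\xi_if_i.$$
Then $E\Delta=0$, $E|\Delta|\le C\sqrt N$ and $E\Delta^2\le CN^{3/2}$.

*Proof:* The mean vanishes because $f_i$ does not depend on $Z_i$.

Consider any sum $S=\sum_lu_l(Z_l)$ of at most $N$ terms, and any half-lines $H_l$. Call $l$ *pivotal* if, with the other symbols at their realized values, moving $Z_l$ within its support can change whether $S\in H_l$. We claim that
$$\sum_l\Pr(l\text{ is pivotal})\le C\sqrt N.\tag{7}$$
Let $w_l$ be the difference between the largest and smallest values of $u_l$ on the support of $Z_l$. Order the terms so that $w_1\ge w_2\ge\cdots$. If $w_l=0$, then $l$ is never pivotal. Otherwise, pivotality confines $S-u_l(Z_l)$ to a fixed interval of length $w_l$. For $j<l$ we have $\mathcal Q(u_j(Z_j),w_l/2)\le1-p_0$, where $p_0$ is the least positive entry of $\mathbf\Pi$. By the Kolmogorov–Rogozin inequality, the $l$-th term in (7) is at most $C/\sqrt l$. This proves the claim.

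Fix a symbol $a_l$ in the support of each $Z_l$. For $l\ne i$, let $f_i^l$ be $f_i$ with $Z_l$ replaced by $a_l$. The product $\xi_if_i^lf_l$ does not depend on $Z_l$, so it is orthogonal to $\xi_l$. Therefore
$$|E(\xi_if_i\xi_lf_l)|\le\Pr(f_i\ne f_i^l).$$
By (7), applied to each of the $d$ factors of $f_i$, these probabilities sum over $l$ to at most $C\sqrt N$. Hence $E\Delta^2\le N+CN^{3/2}$.

For the first moment, let $\tilde f_i=\prod_h1\{S_h-u_{h,i}(a_i)\in H_{h,i}\}$. Replacing $Z_i$ by $a_i$ turns $\tilde f_i$ into $f_i$, so (7) gives $\sum_i\Pr(f_i\ne\tilde f_i)\le C\sqrt N$. It remains to bound $E|\sum_i\xi_i\tilde f_i|$.

For each $h$, the sets $\{i:t-u_{h,i}(a_i)\in H_{h,i}\}$, $t\in\mathbb R$, form a nonrandom chain. The set $\{i:\tilde f_i=1\}$ is an intersection of one member from each chain. Such intersections have VC dimension at most $d$. Indeed, among any $d+1$ points, choose for each chain a point that enters it last. An intersection containing the chosen points contains all $d+1$. The maximal inequality now gives $E|\sum_i\xi_i\tilde f_i|\le C\sqrt N$. ∎

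*Theorem 3:* For every invertible channel, every loss function, every $k_n<n/2$ and every $x^n$,
$$E\Big[L_{\hat k}-\min_{k\le k_n}L_k\Big]\le
\begin{cases}C(k_n+1)\,n^{-1/3}&\text{for the D-DUDE},\\ C(k_n+1)^{5/3}\,n^{-1/3}&\text{for the DUDE}.\end{cases}$$
In particular, by (4), the two denoisers are twice-universal with these penalties.

*Proof:* Since $\hat k$ minimizes the estimate,
$$L_{\hat k}-\min_{k\le k_n}L_k\le2\max_{k\le k_n}|L_k-\hat L_k|.\tag{8}$$
Consider the DUDE with parameter $k$, and let $\Delta_{c,j}$ be the part of (3) coming from $I_{c,j}$. Condition outside this cell. By (5),
$$g_i(a)=\Phi\Big(\mathbf m^0+\mathbf v_i(a)+\sum_{l\in I_{c,j}\setminus\{i\}}\mathbf v_l(Z_l),\ a\Big).$$
By (1), the event $g_i=s$ is described by $M(M-1)$ linear inequalities in the last sum. Only their thresholds depend on $i$. Applying Lemma 2 for each of the $M^M$ rules $s$ gives the conditional bounds
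$$E\Delta_{c,j}=0,\qquad E|\Delta_{c,j}|\le CN_{c,j}^{1/2},\qquad E\Delta_{c,j}^2\le CN_{c,j}^{3/2}.\tag{9}$$

Fix $N_*>0$ and write $n(L_k-\hat L_k)=\Delta_k^>+\Delta_k^\le$. The two terms collect the cells with $N_{c,j}>N_*$ and $N_{c,j}\le N_*$, respectively. The cell sizes sum to $n$, so (9) gives
$$E|\Delta_k^>|\le Cn/\sqrt{N_*}.\tag{10}$$
For the small cells, put $F_c=\sum_j\Delta_{c,j}1\{N_{c,j}\le N_*\}$. This family is local, because $g_i(a)=\Phi(\mathbf m_c-\mathbf v_i(z_i)+\mathbf v_i(a),a)$ for $i\in I_c$. By (9) and Cauchy–Schwarz, $EF_c=0$ and $EF_c^2\le Cq\sqrt{N_*}\,EN_c$. Lemma 1(a) yields
$$E(\Delta_k^\le)^2\le C(k+1)^3n\sqrt{N_*}.\tag{11}$$
With $K=k_n+1$, we obtain
$$nE\max_{k\le k_n}|L_k-\hat L_k|\le\sum_kE|\Delta_k^>|+\Big(\sum_kE(\Delta_k^\le)^2\Big)^{1/2}\le\frac{CKn}{\sqrt{N_*}}+CK^2\sqrt n\,N_*^{1/4}.\tag{12}$$
The choice $N_*=n^{2/3}K^{-4/3}$ proves the bound for the DUDE.

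For the D-DUDE, use the sets $I_c$ themselves as cells. Condition on the symbols outside one residue class modulo $k+1$. The cells in that class are then fixed, and (5) holds with $\mathbf v_i(a)=\mathbf e_a$. Thus (9) and (10) hold as before. The errors of these cells are functions of disjoint sets of symbols, so they are conditionally independent and centered. Cauchy–Schwarz over the $k+1$ classes gives (11) with $k+1$ in place of $(k+1)^3$. Hence (12) holds with $K$ in place of $K^2$, and we take $N_*=n^{2/3}$. ∎

When no input symbol has a deterministic output, the cap $k_n$ can be dropped.

*Corollary 4:* Suppose $\|\mathbf\Pi\|_\infty<1$, and let $\hat k$ minimize the DUDE's estimated loss over all $k<n/2$. Then, for every $x^n$,
$$E\Big[L_{\hat k}-\min_{k<n/2}L_k\Big]\le C(\log n)^{5/3}n^{-1/3}.$$

*Proof:* Let $k_*=\lceil3\log n/\log(1/\|\mathbf\Pi\|_\infty)\rceil$. If $k_*\ge n/2$, Theorem 3 applies directly, so assume otherwise. Revealing symbols from left to right shows that two given substrings of length $k_*$ agree with probability at most $\|\mathbf\Pi\|_\infty^{k_*}$, even if they overlap. So with probability at least $1-1/n$, no such substring repeats.

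On this event, let $k\ge k_*$. No position $l\ne i$ shares the label of $i$ in $Z^{i\to a}$. To see this, compare the right halves of the two contexts if $l>i$, and the left halves if $l<i$. Neither comparison involves position $i$. Thus $g_i(a)=\Phi(\mathbf e_a,a)$ for all $i$, and $(L_k,\hat L_k)=(L_{k_*},\hat L_{k_*})$.

The maximum in (8) may therefore be restricted to $k\le k_*$, where (12) applies. The complementary event contributes at most $C/n$. ∎

## V. Pathological sequences for the selection rule

In this section $\mathcal A=\{0,1\}$, the loss is the Hamming loss, and
$$\mathbf\Pi=\begin{pmatrix}2/3&1/3\\0&1\end{pmatrix},\qquad n^{1/3}\le4^{k_n}\le\frac n{k_n+1}.\tag{13}$$
The upper limit on $k_n$ holds eventually whenever the bound (4) at $k=k_n$ tends to zero, as is assumed in [4]. Below the lower limit, the DUDE with parameter $k_n$ already has penalty $O(n^{-1/3}\sqrt{\log n})$. We take $n$ sufficiently large, and treat the DUDE and the D-DUDE together. Throughout the section, $c$ ranges over non-private labels.

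Put $\sigma_i=2Z_i-1$ and $W_c=\sum_{i\in I_c}\sigma_i$. Here $\mathbf\Pi^{-T}\mathbf m=(\frac32\mathbf m[0],\ \mathbf m[1]-\frac12\mathbf m[0])^T$. By (1), a noisy $0$ is always reconstructed as $0$. A noisy $1$ with label $c$ is kept if $W_c>0$ and changed to $0$ if $W_c<0$. Each $g_i$ is therefore either the zero rule $\mathbf 0$ or the identity. Direct calculation gives $\ell(z,\mathbf 0)-\ell(z,\mathrm{id})=2z-1$, so
$$n\hat L_k=\sum_i\ell(Z_i,\mathbf 0)-\sum_i\sigma_i1\{g_i=\mathrm{id}\}.\tag{14}$$

We draw the clean sequence at random. Let $\gamma=n^{-1/3}(\log n)^{-2}$, and let the $X_i$ be i.i.d. with $\Pr(X_i=1)=(1-3\gamma)/4$. Then the $Z_i$ are i.i.d. with $E\sigma_i=-\gamma$, and
$$\Pr(X_i=0|Z_i=1)-\Pr(X_i=1|Z_i=1)=\frac{2\gamma}{1-\gamma}.\tag{15}$$
Put $\nu_k=n/((k+1)4^k)$, which is at least $1$ for $k\le k_n$.

*Lemma 5:* For all $k\le k_n$, all $c$ and all $w\ge1$,
$$\Pr(|W_c|\le w)\le Cw/\sqrt{\nu_k},\qquad E|W_c|\ge\beta\sqrt{\nu_k}.$$

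*Proof:* Choose a set $J\subseteq[2k+1,n-2k]$ of at least $n/(8(k+1))$ positions spaced $4(k+1)$ apart. For the D-DUDE, choose it in the residue class of $c$. Call $i\in J$ *isolated* if $\kappa_i=c$ and, for both values of $z_i$, no other position within distance $k$ has the same two-sided context as $i$. This event depends only on the $Z_l$ with $0<|l-i|\le2k$. These events are therefore independent of one another and of $(Z_i)_{i\in J}$.

We have $\Pr(\kappa_i=c)\ge((1-\gamma)/2)^{2k}\ge4^{-k}/2$. Given $\kappa_i=c$, let $c^+$ be the right half of the context. A repetition at $i+d$, with $1\le d\le k$, requires $Z_{i+d+1}^{i+d+k}=c^+$. This prescribes the $d$ new symbols $Z_{i+k+1}^{i+k+d}$.

If $c^+$ is constant, all these requirements prescribe the same value of $Z_{i+k+1}$, so their union has probability at most $2/3$. If $c^+$ is not constant, then $d=1$ is impossible, and the union has probability at most $\sum_{d\ge2}((1+\gamma)/2)^d\le2/3$. The same holds independently on the left. Hence $i$ is isolated with probability at least $4^{-k}/18$. The number $R$ of isolated positions is thus binomial, with mean $\mu\ge\nu_k/144$.

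Given the symbols outside $J$ and those at non-isolated positions of $J$, the variable $W_c$ is a constant plus a sum of $R$ independent copies of $\sigma_1$. Conditionally, therefore, $\Pr(|W_c|\le w)\le Cw/\sqrt{R+1}$ and $E|W_c|\ge\beta\sqrt R$. For a binomial variable, $E(R+1)^{-1}\le1/\mu$, which gives the first claim by Jensen's inequality. The second follows from Hölder's inequality, since $E\sqrt R\ge\mu^{3/2}/(ER^2)^{1/2}\ge\beta\sqrt\mu$. ∎

*Theorem 6:* Under (13), for either the D-DUDE or the DUDE and all sufficiently large $n$, some clean sequence satisfies
$$E[L_{\hat k}-D_0]\ge\beta\,n^{-1/3}(\log n)^{-6}.$$
Consequently, every valid penalty has $\epsilon(0,n)=\Omega(n^{-1/3}(\log n)^{-6})$.

*Proof:* Let $U_k$ be the number of ones output with parameter $k$. Since $D_0$ is at most the loss of the zero rule, (15) gives
$$E[L_{\hat k}-D_0]\ge2\gamma\,EU_{\hat k}/n,\tag{16}$$
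where the expectation includes $X^n$. With $W_c^+=\max(W_c,0)$ and $0/0=0$, define
$$A_k=\sum_cW_c^+,\qquad Q_k=\sum_c(W_c^+)^2/N_c.$$
By Cauchy–Schwarz,
$$A_k^2\le Q_k\sum_{c:W_c>0}N_c\le2Q_kU_k.\tag{17}$$
Let $k_0$ be the largest integer with $2^{k_0}\le n^{1/6}/\log n$. Then $k_0\le k_n\le\log n$. Note that changing one symbol moves the vector $(W_c)$ by at most $4k+2$ in the $\ell_1$ norm. We show that each of the following events has probability $1-o(1)$.

(i) *$A_k\ge\beta2^k\sqrt{n/\log n}$ for all $k_0\le k\le k_n$.* By Lemma 5,
$$2EA_k=\sum_c(E|W_c|+EW_c)\ge\beta2^k\sqrt{n/(k+1)}-\gamma n.$$
The first term is at least $\beta n^{2/3}(\log n)^{-3/2}$, which dominates $\gamma n$. By McDiarmid's inequality, $A_k$ falls below half its mean with probability at most $\exp(-\beta n^{1/3}/(\log n)^5)$. Sum over $k$.

(ii) *$Q_k\le4^k(\log n)^3$ for all $k\le k_n$.* We have $W_c^+\le|\sum_{i\in I_c}(\sigma_i+\gamma)|$. Split the sets $I_c$ by residue modulo $k+1$, obtaining at most $(k+1)4^k$ nonempty pieces $G$. By Cauchy–Schwarz,
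$$Q_k\le\sum_G\frac1{|G|}\Big(\sum_{i\in G}(\sigma_i+\gamma)\Big)^2.$$
Each term has mean at most $1$, given the symbols outside its residue class. So $EQ_k\le(k+1)4^k$. Markov's inequality and a union bound give a failure probability of $O(1/\log n)$.

(iii) *$|W_c|>4k+2$ for all $k\le k_0$ and all $c$.* By Lemma 5, the failure probability is at most
$$C\sum_{k\le k_0}(k+1)^{5/2}8^k/\sqrt n=O\big((\log n)^{-1/2}\big).$$

Suppose all three events occur. For $k\le k_0$, (iii) shows that changing one symbol cannot change the sign of any $W_c$. By (14), allowing for the $2k$ private positions,
$$\Big|n\hat L_k-\sum_i\ell(Z_i,\mathbf 0)+A_k\Big|\le2k.$$
So if $\hat k\le k_0$, then $\hat L_{\hat k}\le\hat L_{k_0}$ forces $A_{\hat k}\ge A_{k_0}-4k_0$. Together with (i), this gives $A_{\hat k}\ge\beta2^{\hat k}\sqrt{n/\log n}$ whether or not $\hat k\le k_0$. By (17) and (ii), $U_{\hat k}\ge\beta n/(\log n)^4$.

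Substituting in (16) proves the bound on average over $X^n$, and hence for some $x^n$. The last assertion follows because the right side of (4) is $O(n^{-1/2})$ at $k=0$. ∎

## VI. A corrected loss estimator

Let $s_c=\Phi(\mathbf m_c,\cdot)$ be the rule actually used for label $c$. Apart from boundary terms, the plug-in estimator of [3], [4] is $\frac1n\sum_i\ell(z_i,s_{\kappa_i})$. It is biased, and $\hat L$ removes the bias through corrections that can be rare and very large. Theorem 6 exploits their absence on typical sequences.

We remove almost all of the bias with corrections that are always small. In [6], the denoiser is smoothed by added noise. Here the denoiser is left unchanged, and the correction is smoothed with the classical de la Vallée Poussin kernel. The bandwidth is chosen by sample splitting, a familiar device in functional estimation (see, *e.g.*, [11]).

*Lemma 7:* Let $1\le N\le n$, and let $s(\mathbf t)$ assign a rule to each $\mathbf t\in\mathbb Z^M$. There is a function $b$ on $\mathcal A^N$, determined by $s(\cdot),N,n,\mathbf\Pi,\Lambda$, such that $|b|\le C\sqrt{N\log n}$ and, for every $x^N$,
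$$\Big|E\Big[\sum_{i=1}^N\eta_{s(\mathbf t)}(x_i,Z_i)-b(Z^N)\Big]\Big|\le\frac Cn,\qquad\text{where }\mathbf t=\sum_i\mathbf e_{Z_i}.$$

*Proof:* By summing over rules, it suffices to treat $\sum_i\eta(x_i,Z_i)f(\mathbf t)$, where $\eta$ is one of the $\eta_s$ and $|f|\le1$.

**Step 1: an unbiased expression.** For $B\subseteq\{1,\dots,N\}$ and a bounded $h:\mathbb Z^M\to\mathbb R$, put
$$H_x(\mathbf u)=\sum_a\mathbf\Pi(x,a)\eta(x,a)h(\mathbf u+\mathbf e_a),\qquad\Gamma_B(h)=\sum_{i\in B}\sum_x\mathbf\Pi^{-1}(Z_i,x)H_x(\mathbf t-\mathbf e_{Z_i}).$$
The vector $\mathbf t-\mathbf e_{Z_i}$ does not depend on $Z_i$, and $E\,\mathbf\Pi^{-1}(Z_i,x)=1\{x=x_i\}$. Given the other symbols, the $i$-th term of $\Gamma_B(h)$ therefore has the same mean as $\eta(x_i,Z_i)h(\mathbf t)$.

Let $\hat n_B[y]=\sum_{i\in B}\mathbf\Pi^{-1}(Z_i,y)$. The symbol $z$ occurs $\sum_y\hat n_B[y]\mathbf\Pi(y,z)$ times in $B$, so
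$$\Gamma_B(h)=\sum_y\hat n_B[y]\sum_x\sum_z\mathbf\Pi(y,z)\mathbf\Pi^{-1}(z,x)H_x(\mathbf t-\mathbf e_z).$$
Let $\mathcal A_y$ be the support of row $y$ of $\mathbf\Pi$. Let $\delta_y(h)$ be the supremum of $|h(\mathbf u+\mathbf e_a)-h(\mathbf u+\mathbf e_{a'})|$ over $\mathbf u\in\mathbb Z^M$ and $a,a'\in\mathcal A_y$.

For $x=y$, (2) gives $|H_y|\le C\delta_y(h)$. For $x\ne y$, the weights $\mathbf\Pi(y,z)\mathbf\Pi^{-1}(z,x)$ are supported on $\mathcal A_y$ and sum to zero, while $H_x(\mathbf t-\mathbf e_z)$ varies by at most $C\delta_y(h)$ over $z\in\mathcal A_y$. Hence
$$|\Gamma_B(h)|\le C\sum_y|\hat n_B[y]|\,\delta_y(h).\tag{18}$$

**Step 2: the kernel.** For $0<\omega\le2$, the nonnegative sequence
$$\phi_\omega(u)=\frac\omega{2\pi}\Big(\frac{\sin(\omega u/2)}{\omega u/2}\Big)^2,\qquad u\in\mathbb Z,$$
has Fourier transform $(1-|\theta|/\omega)^+$ on $[-\pi,\pi]$. For $\omega\le1$, put $K_\omega=2\phi_{2\omega}-\phi_\omega$. Then $\|K_\omega\|_1\le3$. Since $(\sin u/u)^2$ has bounded variation on $\mathbb R$, we also have $\sum_u|K_\omega(u+1)-K_\omega(u)|\le C\omega$. The transform of $K_\omega$ takes values in $[0,1]$, equals $1$ on $[-\omega,\omega]$, and has Lipschitz constant $1/\omega$.

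Let $p_\nu$ be a binomial law with $\nu$ trials and success probability in $[p_0,1-p_0]$, with $p_0$ as in Lemma 2. Its transform is bounded by $e^{-\beta\nu\theta^2}$, and the derivative of the transform by $C\nu e^{-\beta\nu\theta^2}$. Cauchy–Schwarz and Parseval's identity give $\|\psi\|_1\le C(\|\hat\psi\|_\infty+\|\hat\psi'\|_\infty)$ for a sequence $\psi$ with Lipschitz transform $\hat\psi$. Therefore
$$\|K_\omega*p_\nu-p_\nu\|_1\le C(\nu+1/\omega)e^{-\beta\nu\omega^2}.\tag{19}$$

**Step 3: the correction.** Let $B$ be a uniformly random subset, independent of $Z^N$, with complement $\bar B$. For a constant $C_0\ge1$ to be chosen, put
$$\omega_y=C_0\sqrt{N\log n}\,/\,|\hat n_{\bar B}[y]|\ \in(0,\infty].$$
Call $y$ *active* if $\omega_y\le1$. For every active $y$ and every pair $a\ne a'$ in $\mathcal A_y$, convolve $f$ with $K_{\omega_y}$ placed on the line $\mathbb Z(\mathbf e_a-\mathbf e_{a'})$. Let $h$ be the result of these convolutions, of which there are at most $M^3$. By Step 2, $|h|\le C$ and $\delta_y(h)\le C\min(1,\omega_y)$.

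Define $b=2E_B\Gamma_B(h)$, averaging over $B$ only. We have
$$|\hat n_B[y]|\,\delta_y(h)\le CC_0\sqrt{N\log n}+C\big|\hat n_B[y]-\hat n_{\bar B}[y]\big|.$$
For each $z^N$, the last difference is a sum of $N$ bounded numbers with independent random signs. Its mean absolute value is at most $C\sqrt N$. The bound on $|b|$ follows from (18).

**Step 4: the bias.** The function $h$ depends only on $B$ and the symbols in $\bar B$. By Step 1, the bias of $b$ is
$$2E\sum_{i\in B}\eta(x_i,Z_i)\big(h(\mathbf t)-f(\mathbf t)\big).\tag{20}$$
Let $n_B[y]=|\{i\in B:x_i=y\}|$. The difference $\hat n_{\bar B}[y]-n_B[y]$ is a sum of $N$ independent, bounded, centered terms. By Hoeffding's inequality, outside an event of probability $Cn^{-2}$, its absolute value is at most $C_1\sqrt{N\log n}$ for all $y$, where $C_1$ is a constant. The exceptional event contributes at most $C/n$ to (20).

Condition on $B$ and the symbols in $\bar B$, outside that event. If $C_0\ge2C_1$, each active $y$ has $n_B[y]\ge|\hat n_{\bar B}[y]|/2$. Since $|\hat n_{\bar B}[y]|\le N\|\mathbf\Pi^{-1}\|_\infty$, it follows that
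$$n_B[y]\,\omega_y^2\ge\frac{C_0^2\log n}{2\|\mathbf\Pi^{-1}\|_\infty},\qquad\frac1{\omega_y}\le Cn.\tag{21}$$
Fix $i\in B$, condition also on $Z_i$, and let $P$ be the resulting law of $\mathbf t$. The kernels are symmetric and have norm at most $3$. By telescoping, $|E_P(h-f)|$ is at most $C$ times the largest value of $\|K*P-P\|_1$ over the individual kernels $K$ used in Step 3.

Consider the kernel for $(y,a,a')$. Condition further on the set of $l\in B\setminus\{i\}$ with $x_l=y$ and $Z_l\in\{a,a'\}$, and on all symbols outside this set. If the set has size $\nu$, the law of $\mathbf t$ is a translate of some $p_\nu$ along $\mathbf e_a-\mathbf e_{a'}$. Moreover, $\nu$ is binomial with at least $n_B[y]-1$ trials and success probability at least $p_0$. By (19), (21) and $\omega_y\le1$,
$$\|K*P-P\|_1\le Cn\,Ee^{-\beta\nu\omega_y^2}\le Cn\,e^{-\beta'n_B[y]\omega_y^2}\le Cn^{-2}$$
for a constant $\beta'>0$, once $C_0$ is large enough. Summing over $i$ bounds (20) by $C/n$ in absolute value. ∎

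We now define the estimator. Divide each cell into *groups* of positions that have the same function $\mathbf v_i=\mathbf v$. For a group $G\subseteq I_{c,j}$ whose symbols have count vector $\mathbf t$, (5) gives
$$s_c=\Phi\Big(\mathbf m^0+\sum_a\mathbf t[a]\mathbf v(a),\ \cdot\Big).$$
Apply Lemma 7 to this function of $\mathbf t$, and let $b_G$ be the value of $b$ at the symbols of $G$. Put
$$\bar L(z^n)=\frac1n\Big(\sum_i\ell(z_i,s_{\kappa_i})+\sum_Gb_G\Big).$$
This is a deterministic function of the noisy sequence.

*Theorem 8:* For every invertible channel, loss function and context model of radius $k$, and for all $x^n$ and $\tau>0$,
$$\Pr\big(|L-\bar L|\ge\tau\big)\le2e^{-n\tau^2/V},\qquad V=C(k+1)^\alpha\log n.$$
Here $\alpha=5$ for the DUDE and the D-DUDE, and $\alpha=M^2+3$ in general.

*Proof:* Let $T$ bound the number of groups in a cell. Each $\mathbf v_i$ is specified by $M^2$ integers in $[0,2k+1]$, so $T=(2k+2)^{M^2}$ always suffices. For the D-DUDE, $T=1$.

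For the DUDE, $T=(k+1)^2$ suffices. To see this, take $i\in I_c$ with $c$ non-private. Let $d$ be the largest shift in $[0,k]$ such that $i+d$ has label $c$ for some value of $z_i$. Then $c$ and $d$ determine all symbols from $i-k$ to $i+d+k$ other than $z_i$. They therefore determine the contribution to $\mathbf v_i$ from the right of $i$. The left side is treated in the same way.

Let $b_c$ be the sum of $b_G$ over the groups with label $c$, and let $P_{c,j}=\sum_{i\in I_{c,j}}\eta_{s_c}(x_i,Z_i)$. Then
$$\Xi:=n(L-\bar L)=\sum_{c,j}P_{c,j}-\sum_cb_c.$$
There are at most $n$ nonempty groups. Conditioning outside each one and using Lemma 7 gives $|E\Xi|\le C$. By Cauchy–Schwarz, $|b_c|\le C\sqrt{qTN_c\log n}$.

Let $C_2=1+\sqrt2\max_{s,x,z}|\eta_s(x,z)|$, and let $P'_{c,j}$ be $P_{c,j}$ clipped at $\pm C_2\sqrt{N_{c,j}\log n}$. Then
$$|P_{c,j}-P'_{c,j}|\le Y_{c,j}:=\Big(\max_s\Big|\sum_{i\in I_{c,j}}\eta_s(x_i,Z_i)\Big|-C_2\sqrt{N_{c,j}\log n}\Big)^+.$$
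Given $\mathcal G_j$, the $Y_{c,j}$ are independent over $c$. For a nonempty cell and $y\ge0$, Hoeffding's inequality gives
$$\Pr(Y_{c,j}>y\,|\,\mathcal G_j)\le(C/n)\,e^{-y^2/(C_2^2N_{c,j})}.$$
Integrating, $E(e^{\theta Y_{c,j}}|\mathcal G_j)\le(1+C/n)e^{C\theta^2N_{c,j}}$ for $\theta\ge0$. Hence $E\exp(\theta\sum_cY_{c,j})\le Ce^{Cn\theta^2}$.

Write $\|Y\|_{\psi_2}=\inf\{t>0:Ee^{Y^2/t^2}\le2\}$ for the sub-Gaussian norm. Put $F_c=\sum_jP'_{c,j}-b_c$ and $F=\sum_cF_c$. The last bound and the triangle inequality over $j$ give $\|\Xi-F\|_{\psi_2}\le Cq\sqrt n$. In particular, $|EF|\le Cq\sqrt n$.

The family $(F_c)$ is local, since $I_c$ and the symbols within distance $2k$ of it determine $\mathbf m_c$, the groups with label $c$, and the data $\mathbf v,\mathbf m^0$ of each group. Also $|F_c|\le C\sqrt{qTN_c\log n}$. By Lemma 1(b), $\|F-EF\|_{\psi_2}\le C\sqrt{q^3Tn\log n}$. The same bound then holds for $\|\Xi\|_{\psi_2}$, and Markov's inequality completes the proof. ∎

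For the DUDE and fixed $\tau$, this probability decays faster than any power of $n$ whenever $k\le n^{1/5-\varepsilon}$ with $\varepsilon>0$ fixed. This includes the range $k=O(\log n)$ sought in [4]. The Gaussian tail also gives a form of twice-universality that holds with high probability and over many models at once.

*Corollary 9:* Take a finite family of context models $\kappa$, with weights satisfying $\sum_\kappa e^{-w_\kappa}\le1$, and let $V_\kappa$ be as in Theorem 8. For $u>0$, put $\tau_\kappa=\sqrt{V_\kappa(w_\kappa+u)/n}$, and let $\hat\kappa$ minimize $\bar L_\kappa+\tau_\kappa$. For every $x^n$, with probability at least $1-2e^{-u}$,
$$L_{\hat\kappa}\le\min_\kappa\,(L_\kappa+2\tau_\kappa).$$

*Proof:* By Theorem 8 and a union bound, with the stated probability $|L_\kappa-\bar L_\kappa|\le\tau_\kappa$ for all $\kappa$. Then $L_{\hat\kappa}\le\bar L_{\hat\kappa}+\tau_{\hat\kappa}\le\bar L_\kappa+\tau_\kappa\le L_\kappa+2\tau_\kappa$. ∎

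For $N\ge2$ models of polylogarithmic radius, take $w_\kappa=\log N$ and $u=\log n$. The excess loss is then $\sqrt{(\log N)/n}$ times a power of $\log n$. For example, let a context consist of the symbols at an arbitrary subset of the $2k$ neighboring offsets. For polylogarithmic $k$, the best of these $4^k$ models is matched to within $n^{-1/2+o(1)}$, although their number may be superpolynomial.

**The dependence on the number of models.** No denoiser can improve on the order $\sqrt{(\log N)/n}$ in general. Take the channel and source of Section V with $\gamma=0$, and let $1\le r\le n/3$. Form $r$ disjoint segments of $\lfloor n/(3r)\rfloor$ triples each. In each segment, a model either uses private labels or gives each triple its own label. Leftover positions get private labels. This defines $N=2^r$ models of radius zero.

Private labels reproduce $z^n$, which minimizes the expected loss among all denoisers, by (15). Within a segment, the two options differ exactly on the triples that contain a single $1$. The difference between their numbers of errors is a sum of $\lfloor n/(3r)\rfloor$ i.i.d. symmetric terms in $\{0,\pm1\}$, each nonzero with probability $3/8$. Its positive part has mean at least $\beta\sqrt{n/r}$. Summing over segments, every denoiser has expected excess loss at least $\beta\sqrt{r/n}$ over $\min_\kappa L_\kappa$, for some $x^n$.

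**Why the exponent is $1/3$.** The $n^{-3/10}$ heuristic of [4] considers $m$ equally frequent contexts and asks when Lyapunov's condition holds. With the moment estimates used there, the condition reduces to $m\gg(n/m)^{1/2}$, that is, to $m\gg n^{1/3}$ rather than $m\gg n^{1/5}$. This agrees with the cell size $N_*\approx n^{2/3}$ in Theorem 3 and with $4^{k_0}\approx n^{1/3}$ in Theorem 6.

**Remaining questions.** We have not determined the logarithmic factor between Theorems 3 and 6, nor which channels other than (13) attain the exponent $1/3$. The estimator $\bar L$ is explicit, but we do not know whether it can be computed as cheaply as the DUDE itself.
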